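# On Pure Children and Parameter Identifiability in Partially Observed Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables of a linear causal model are hidden, even a known graph may leave the edge coefficients undetermined. The main theorem of Dong et al. (NeurIPS 2024) gives conditions on atomic covers under which all coefficients are claimed to be identifiable up to sign. We show that this theorem is false as stated, so it cannot be proved at its printed strength. We then prove a corrected criterion by a short argument with no case analysis and no trek rule. The criterion recovers the original conclusion for the given graph, and all graphs Markov equivalent to it, unless one of two explicit patterns occurs. We also give an alternative repair that adds a single assumption.

## 1 Introduction and Related Work

In a fully observed linear causal model, regressing each variable on its parents recovers every parameter. With latent variables these regressions are unavailable, and one looks for graphical conditions under which the observed covariances still suffice.

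One line of work represents latent confounding by correlated errors and identifies effects between observed variables [4, 5, 8]. Another keeps the latent variables and measures them through indicators [1, 2, 3]. More recently, Sturma and Drton [10] gave a criterion for effects between observed variables that may pass through arbitrarily connected latent ones.

Dong et al. [7] address all edges at once. Their Theorem 3 asserts identifiability under conditions built on the atomic covers of [6]. We know of no other proof of it and of no earlier correction. Our contributions are as follows.

- We give two counterexamples. The first meets every hypothesis and has only singleton covers. The second shows that the equivalence class in the statement must also be changed.
- We prove a corrected criterion (Theorem 1) in three short steps, and locate the only two patterns that can keep it from applying under the original hypotheses (Corollary 1).
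- We show that the original hypotheses also suffice for the given graph if the two pure children used for each latent variable have no common descendant (Theorem 2).

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal G$ be a DAG on latent variables $\mathbf L$ and observed variables $\mathbf X$, with
$$V=\sum_{P\in \mathrm{Pa}(V)} f_{P,V}\,P+\epsilon_V .$$
The noises are independent centered Gaussians with variances $\omega_V>0$, and $\omega_L=1$ for latent $L$. We write $\theta$ for the parameters and $\Sigma_{\mathbf X}$ for the observed covariance matrix. Edge coefficients may vanish. Every vertex counts as its own ancestor and descendant.

We use two standard facts.

- A set $\mathbf Z$ d-separates $A$ and $B$ exactly when it separates them in the moral graph of $\mathrm{An}(\{A,B\}\cup\mathbf Z)$, and then $A$ and $B$ are independent given $\mathbf Z$ [9]. In particular, $\mathbf Z\cap \mathrm{An}(\{A,B\})$ is again a d-separator [11].
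- A rational function of $\theta$ that is nonzero at one point is nonzero almost everywhere.

We apply the second fact at the *test point* of an edge set. This point has coefficient 1 on those edges, coefficient 0 on all others, and unit noise variances.

### 2.2 Comparison of Proof Strategies

The proof in [7] works upward from the leaves and distinguishes four kinds of cover. For two of them it carries an unknown conditional variance, to be solved for later by the trek rule. Our proof of Theorem 1 first removes observed co-parents, which makes these distinctions and this unknown unnecessary. It then solves for the edges *into* each vertex, in causal order.

The ingredients have precedents. Removing co-parents with an observed separator comes from [7], and subtracting known effects is the auxiliary-variable idea of [5]. Our second step is the classical three-indicator calculation [2], also used in [7]. Replacing latent variables by indicators and then using instruments is due to Bollen [3]; see also [1]. Solving one linear system per vertex, and certifying its invertibility on disjoint paths, follows [4, 8]. No identifiability result from these papers is assumed.

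## 3 Identifiability Theory

### 3.1 Definitions and the Published Claim

*Rescaling* replaces each latent $L$ by a nonzero multiple $\lambda_L L$. It preserves the graph and $\Sigma_{\mathbf X}$. It preserves $\omega_L=1$ only if $\lambda_L=\pm1$, which is the group sign indeterminacy of [7].

**Definition 1 (Identifiability).** The parameters are *identifiable* if, for almost every $\theta$, every $\theta'$ with the same $\Sigma_{\mathbf X}$ is a rescaling of $\theta$.

The children and neighbors of a set are those of its members. A *pure child* of a set $\mathbf A$ is a vertex whose parent set is $\mathbf A$. (Purity is formally defined in [7] for sets of children, but the proof there uses this form. Our counterexamples hold on either reading.)

**Definition 2 (Atomic Cover [6, 7]).** A single observed variable is an atomic cover. Any other set $\mathbf A$, with $l$ latent members, is one if:

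1. some union $\mathbf C$ of atomic covers consists of at least $l+1$ pure children of $\mathbf A$;
2. some set $\mathbf N$ of at least $l+1$ vertices outside $\mathbf C$, each adjacent to all members of $\mathbf A$, is d-separated from $\mathbf C$ by $\mathbf A$;
3. $\mathbf A$ cannot be partitioned into smaller atomic covers.

**Condition 1.** Each latent variable lies in an atomic cover. If an atomic cover contains a latent variable, no child of the cover is adjacent to a neighbor of the cover.

**Condition 2.** Suppose a nonempty set $\mathbf K$ consists of colliders of atomic covers $\mathbf A_1,\mathbf A_2$, that $\mathbf T$ is a minimal d-separator of these covers, and that one of the four sets contains a latent variable. Then $|\mathbf K|+|\mathbf T|\ge|\mathbf A_1|+|\mathbf A_2|$.

The operator $\mathcal O_s$ adds certain missing edges from a cover to its pure children. The operator $\mathcal O_a$ joins the members of each cover to one another. Neither changes a graph whose covers are all singletons.

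**Claim (Theorem 3 of [7]).** *Let $\mathcal G$ satisfy Conditions 1 and 2, and suppose that:*

*(i) no atomic cover has two latent members;*

*(ii) no simple trek (path without colliders) between the latent member of a cover and an observed member contains another latent variable.*

*Then every DAG Markov equivalent to $\mathcal O_a(\mathcal O_s(\mathcal G))$ has identifiable parameters.*

### 3.2 Two Counterexamples

**Proposition 1 (Failure with Singleton Covers).** *Let $\mathcal G^*$ have latent variables $L_0,\dots,L_4$, observed variables $X_0$ and $X_{ij}$, and edges*
$$L_0\to L_i\to X_{ij}\to X_0\quad(1\le i\le4,\ 1\le j\le 3),\qquad L_0\to X_0 .$$
*Then $\mathcal G^*$ satisfies all hypotheses of the Claim and equals $\mathcal O_a(\mathcal O_s(\mathcal G^*))$. Its parameters are not identifiable.*

**Remark 1 (Where the Published Proof Breaks).** Lemma 2 of [7] computes $\mathrm{Cov}(L,A)$ from a pure child only when $A$ does not descend from that child. The subsequent induction treats $L$ as observed without this restriction. In $\mathcal G^*$, the variable $X_0$ descends from every pure child. The same graph refutes Theorem 5 of [7], which asks only for two pure children and a further neighbor. A related difficulty for indicator methods is noted in [1, Section 6.4].

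**Proposition 2 (Failure Caused by $\mathcal O_a$).** *Let $\mathcal G$ have the edges $L\to X_i\leftarrow X_0$ for $1\le i\le4$, with only $L$ latent. Then $\mathcal G$ satisfies all hypotheses of the Claim. The DAG obtained by adding $X_0\to L$ lies in the stated class, and its parameters are not identifiable.*

A correct statement therefore needs a further hypothesis, and it cannot cover the edges added by $\mathcal O_a$ in general. We work with the Markov equivalence class of $\mathcal G$ itself.

### 3.3 Identifiability of Parameters

**Definition 3 (Markers and Chains).** A child $C$ of a latent variable $L$ is a *marker* of $L$ if each other parent of $C$ is observed and is d-separated from $L$ by some set of observed variables, possibly empty.

A *chain* from $V$ is a directed path $V=V_0\to\dots\to V_k$, with $k\ge0$, such that $V_k$ is observed and each $V_i$ with $i\ge1$ is a marker of the latent variable $V_{i-1}$.

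**Theorem 1 (Sufficient Condition for Identifiability).** *Suppose that in $\mathcal G$:*

*(a) every latent variable has two markers and a neighbor that descends from neither;*

*(b) for every edge $L\to V$ with $L$ latent, some chain from $L$ contains neither $V$ nor any other parent of $V$.*

*Then every DAG Markov equivalent to $\mathcal G$ has identifiable parameters.*

**Example 1 (Sharpness of Theorem 1).** The graph $\mathcal G^*$ satisfies (a), and it violates (b) only at $L_0\to X_0$. Deleting any one edge $X_{ij}\to X_0$ frees the chain $L_0\to L_i\to X_{ij}$ and makes all parameters identifiable. Proposition 2 shows that the separation requirement in Definition 3 cannot be dropped either.

Under the original hypotheses, Theorem 1 takes the following form.

**Corollary 1 (The Claim, Corrected).** *Let $\mathcal G$ satisfy Condition 1, (i) and (ii). Every DAG Markov equivalent to $\mathcal G$ has identifiable parameters unless $\mathcal G$ contains:*

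*(P1) a latent $L$ and an observed $X$ in one atomic cover that no observed set d-separates; or*

*(P2) an edge $L\to V$ that violates (b).*

*Pattern (P1) requires a directed path between $L$ and $X$ whose last vertex has a latent parent. In its absence, (P2) requires that $V$ have at least five parents and that all pure children of $L$'s cover be latent.*

The proof in [7] takes the absence of (P1) for granted, and (P2) is the pattern of Proposition 1. A separate argument gives a second repair, which does not assume the absence of (P1).

**Theorem 2 (A Repair by One Assumption).** *Let $\mathcal G$ satisfy Condition 1, (i) and (ii). Suppose each latent variable lies in an atomic cover whose set $\mathbf C$ contains two vertices with no common descendant. Then every DAG Markov equivalent to $\mathcal G$ has identifiable parameters.*

None of these results needs Condition 2.

## 4 Conclusion

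The conditions of [7] do not guarantee identifiability, because a variable may depend on a latent variable and on all of its measurements. Under Theorem 1 each latent parent retains a usable measurement, and all parameters follow from covariance ratios and linear systems.

## References

1. A. Ankan, I. Wortel, K. A. Bollen, J. Textor. Combining graphical and algebraic approaches for parameter identification in latent variable structural equation models. *AISTATS*, 2023.
2. K. A. Bollen. *Structural Equations with Latent Variables*. Wiley, 1989.
3. K. A. Bollen. An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika* 61, 1996.
4. C. Brito, J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* 9, 2002.
5. B. Chen, J. Pearl, E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. *IJCAI*, 2016.
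6. X. Dong, B. Huang, I. Ng, et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.
7. X. Dong, I. Ng, B. Huang, Y. Sun, S. Jin, R. Legaspi, P. Spirtes, K. Zhang. On the parameter identifiability of partially observed linear causal models. *NeurIPS*, 2024. arXiv:2407.16975.
8. R. Foygel, J. Draisma, M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40, 2012.
9. S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.
10. N. Sturma, M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.
11. J. Tian, A. Paz, J. Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

## A Proofs

In both theorems it suffices to treat $\mathcal G$ itself. To see this, drop the normalization $\omega_L=1$. This is harmless because the exceptional set in Definition 1 is invariant under rescaling. Markov equivalent DAGs describe the same Gaussian laws of $(\mathbf L,\mathbf X)$, and regression recovers the parameters of either DAG from the law. This gives a diffeomorphism between their parameter spaces that preserves $\Sigma_{\mathbf X}$, null sets and rescalings.

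In A.1 and A.5 we fix $\theta$ outside finitely many null sets, named as they arise, and any $\theta'$ with the same $\Sigma_{\mathbf X}$. A quantity *agrees* if it has the same value under both.

### A.1 Proof of Theorem 1

A marker has exactly one latent parent. Tracing backward from a common vertex therefore shows:

> (F) If two chains meet, one of them contains the first vertex of the other.

In particular, chains from different markers of one latent variable are disjoint. By (a), every vertex has a chain, and it can be chosen to avoid any one other given vertex.

For a chain $\pi=(V_0,\dots,V_k)$, let $a_\pi$ be the product of its edge coefficients and let $\pi_i$ be its tail from $V_i$. Define its *proxy*
$$Y_\pi=a_\pi V_0+e_\pi,\qquad e_\pi=\sum_{i=1}^k a_{\pi_i}\epsilon_{V_i}.$$

**Step 1: each proxy is a linear combination of observed variables, with coefficients that agree.**

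We induct on $k$. For $k=0$ the proxy is the observed variable $V_0$. For $k\ge1$, let $\mathbf S=\mathrm{Pa}(V_1)\setminus\{V_0\}$. The equation of $V_1$ gives
$$Y_{\pi_1}=Y_\pi+\sum_{X\in\mathbf S}b_XX,\qquad b_X=a_{\pi_1}f_{X,V_1}.$$
For $X\in\mathbf S$, choose an observed d-separator of $X$ and $V_0$ inside $\mathrm{An}(\{X,V_0\})$, and let $R_X$ be the residual of $X$ regressed on it. By separation, $R_X$ is uncorrelated with $V_0$. It is also uncorrelated with $e_\pi$, since it involves only proper ancestors of $V_1$. Hence
$$\mathrm{Cov}(R_X,Y_{\pi_1})=\sum_{X'\in\mathbf S}\mathrm{Cov}(R_X,X')\,b_{X'}\qquad(X\in\mathbf S).$$
All covariances here agree, by induction. The matrix is the identity at the test point of the empty edge set, so it is generically invertible. Thus $b$ agrees, which proves the step. It follows that all covariances between proxies agree.

**Step 2: after rescaling $\theta'$, every $a_\pi$ and every $\mathrm{Var}(L)$ agrees.**

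Fix a latent $L$. Take chains $\pi,\rho$ from $L$ through the two markers in (a), and a chain $\nu$ from the neighbor $N$ in (a) that avoids $L$. Since $N$ descends from neither marker, it is uncorrelated with $e_\pi$ and $e_\rho$, and by (F) the chain $\nu$ misses $\pi$ and $\rho$. With $c=\mathrm{Cov}(L,Y_\nu)$ we get
$$\mathrm{Cov}(Y_\pi,Y_\rho)=a_\pi a_\rho\mathrm{Var}(L),\qquad \mathrm{Cov}(Y_\pi,Y_\nu)=a_\pi c,\qquad \mathrm{Cov}(Y_\rho,Y_\nu)=a_\rho c .$$
We have $c=1$ at the test point of $\nu$ together with the edge joining $N$ and $L$. So these covariances are nonzero for generic $\theta$, and hence for $\theta'$.

Rescale $L$ in $\theta'$ so that $a_\pi$ agrees. This changes no proxy, and no product along a chain from another vertex. The last two equations now show that $a_\rho$ agrees, and the first that $\mathrm{Var}(L)$ agrees. Any chain $\tau$ from $L$ differs in its first edge from one of $\pi,\rho$, say $\pi$. Then $\mathrm{Cov}(Y_\pi,Y_\tau)=a_\pi a_\tau\mathrm{Var}(L)$, so $a_\tau$ agrees too.

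**Step 3: all parameters agree.**

Proceed in topological order, assuming that the incoming coefficients and noise variances of all vertices before $V$ agree. Take a chain $\sigma$ from $V$. For each parent $Q$ of $V$, take a chain $\pi(Q)$ from $Q$ that avoids $V$ and its other parents. For latent $Q$ this is (b), and for observed $Q$ the trivial chain serves. By (F), all these chains are pairwise disjoint. In
$$Y_\sigma=a_\sigma\sum_{P\in\mathrm{Pa}(V)}f_{P,V}P+(a_\sigma\epsilon_V+e_\sigma),$$
the bracketed noise is therefore uncorrelated with $e_{\pi(Q)}$. It is also uncorrelated with $Q$, which precedes $V$. Hence
$$\mathrm{Cov}(Y_{\pi(Q)},Y_\sigma)=a_\sigma\sum_{P\in\mathrm{Pa}(V)}M_{QP}\,f_{P,V},\qquad M_{QP}=\mathrm{Cov}(Y_{\pi(Q)},P).$$
The matrix $M$ agrees: it is built from chain products and from covariances $\mathrm{Cov}(Q,P)$ and $\mathrm{Cov}(\epsilon_U,P)$, which depend only on parameters of vertices before $V$.

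At the test point of the chains $\pi(Q)$, each parent $P$ equals $\epsilon_P$ and $Y_{\pi(Q)}$ is the sum of the noises on $\pi(Q)$, so $M=I$. Generically, then, $a_\sigma M$ is invertible and the coefficients $f_{P,V}$ agree. So does
$$\omega_V=\mathrm{Var}(V)-\mathrm{Var}\Big(\sum_P f_{P,V}P\Big).$$
The rescaled $\theta'$ therefore equals $\theta$. ∎

### A.2 Proof of Proposition 1

*The hypotheses hold.* Removing the sink $X_0$ leaves a tree, and a path through $X_0$ is blocked unless we condition on $X_0$. So for $i\ge1$, the set $\{L_i\}$ is an atomic cover with $\mathbf C=\{X_{i1},X_{i2}\}$ and $\mathbf N=\{X_{i3},L_0\}$. Likewise $\{L_0\}$ is one, with $\mathbf C=\{L_1,L_2\}$ and $\mathbf N=\{L_3,L_4\}$.

Every singleton is thus an atomic cover, and so no larger set is. This gives (i) and (ii), and both operators fix $\mathcal G^*$. Condition 1 holds because $\mathcal G^*$ has no triangle. All vertices descend from $L_0$, so no d-separator is empty, and $|\mathbf K|+|\mathbf T|\ge2$ gives Condition 2.

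*The conclusion fails.* Let $x$ be the vector of the twelve $X_{ij}$. Write $L_0=\beta^\top x+R$, where $R$ is independent of $x$ and has variance $s$. The equation of $X_0$ becomes
$$X_0=g^\top x+\gamma L_0+\epsilon_{X_0}=(g+\gamma\beta)^\top x+\gamma R+\epsilon_{X_0}.$$
The observed law depends on $(g,\gamma,\omega_{X_0})$ only through $g+\gamma\beta$ and $\gamma^2s+\omega_{X_0}$. For every $\theta$ and all small $t$, it is therefore unchanged by passing to
$$\big(g-t\beta,\ \ \gamma+t,\ \ \omega_{X_0}-(2\gamma t+t^2)s\big).$$
This changes $|\gamma|$, so it is not a sign change. ∎

For a numerical instance, set all parameters to 1. Then every entry of $\beta$ is $1/16$ and $s=1/4$. The values $g_{ij}=15/16$, $\gamma=2$, $\omega_{X_0}=1/4$ give the same $\Sigma_{\mathbf X}$.

### A.3 Proof of Proposition 2

The atomic covers are the observed singletons and $\{L,X_0\}$, the latter with $\mathbf C=\{X_1,X_2\}$ and $\mathbf N=\{X_3,X_4\}$. Condition 1 is immediate. Condition 2 is vacuous, because the only covers containing parents of colliders overlap. Hypotheses (i) and (ii) hold with or without the added edge, since there is only one latent variable.

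The operators add just an edge between $L$ and $X_0$, and its two orientations are Markov equivalent. With $X_0\to L$ present, replace $L$ by $L+tX_0$. This adds $t$ to $f_{X_0,L}$ and subtracts $tf_{L,X_i}$ from each $f_{X_0,X_i}$. No noise term or observed variable changes. ∎

### A.4 Proof of Corollary 1

By Condition 1 and (i), each latent $L$ lies in a cover $\{L\}\cup\mathbf S_L$ with $\mathbf S_L$ observed. Such a cover has two properties.

- **(C1)** No vertex of $\mathbf N$ descends from a vertex of $\mathbf C$. By acyclicity, a directed path from $\mathbf C$ avoids the cover, so it would contradict the d-separation in Definition 2.
- **(C2)** The members of the cover are nonadjacent. Otherwise one member would be a child of the cover adjacent to the neighbors in $\mathbf N$, against Condition 1.

Without (P1), pure children are markers, so (C1) gives (a). Without (P2), we have (b). Theorem 1 then gives the first assertion.

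*Restriction on (P1).* Suppose one of $L,X$ descends from the other and has only observed parents. By (C2), these parents d-separate the two.

Suppose instead that neither descends from the other. Let $\mathbf Z$ be the set of ancestors of $L$ that have a child in $\mathrm{An}(X)\setminus\mathrm{An}(L)$. Each is an interior vertex of a simple trek between $L$ and $X$, so it is observed by (ii). In the moral graph of $\mathrm{An}(\{L,X\})$, every edge leaving $\mathrm{An}(L)$ has an endpoint in $\mathbf Z$. Hence $\mathbf Z$ d-separates $L$ and $X$.

*Restriction on (P2).* Assume (P1) is absent and $L\to V$ violates (b). Then $V$ is not a pure child of $L$'s cover, since a chain through another pure child would satisfy (b). So the chains from $L$ through pure children avoid $V$, and each must contain another parent of $V$.

By Condition 1, no pure child is itself a parent of $V$. All pure children are therefore latent. Two of them have at least four markers in total. Chains from these markers are disjoint by (F), and each contains a parent of $V$. Together with $L$, this gives five parents. ∎

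### A.5 Proof of Theorem 2

We identify each latent variable up to adding observed members of its cover. The following lemma then removes that freedom.

**Lemma 1 (Rigidity).** *Suppose $(\mathbf L,\mathbf X)$ and $(\mathbf L',\mathbf X)$ both follow linear models on $\mathcal G$, with $L'=L+\sum_X t_{L,X}X$ for each latent $L$. If $t_{L,X}=0$ whenever $L$ and $X$ are adjacent, then $t=0$.*

*Proof.* Fix a topological order. Suppose $t_{L,X}\ne0$ for some $X$ after $L$, and choose such a pair with $X$ as late as possible. Consider the vertices before $X$, omitting the latent $K$ with $t_{K,X}\neq0$. They include all parents of $X$, and by the choice of $X$ they span the same space in both models.

The residual of $X$ on this space is thus its noise $\epsilon_X$ in both models. It is uncorrelated with $L$, with $L'$, and with all earlier observed variables. Hence $0=\mathrm{Cov}(\epsilon_X,L'-L)=t_{L,X}\omega_X$, a contradiction.

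So each $L'-L$ involves only variables before $L$. Take the first $L$ with $L'\ne L$, if there is one. The regression coefficients of $L'$ and $L$ on the earlier variables differ by $t_{L,\cdot}$. Both are supported on $\mathrm{Pa}(L)$, where $t_{L,\cdot}$ vanishes. Thus $L'=L$, again a contradiction. ∎

*Proof of Theorem 2.* For each latent $L$, fix a cover $\{L\}\cup\mathbf S_L$, vertices $C_L,D_L\in\mathbf C$ with no common descendant, and a vertex $N\in\mathbf N$.

*Measurements.* A latent $K\in\mathbf C$ lies in an atomic cover inside $\mathbf C$. That cover is $\{K\}$, because a second member $X$ would be observed by (i), and $K\leftarrow L\to X$ would violate (ii). Repeating this argument downward, every member of $\mathbf C$ starts a chain whose later vertices each have a single parent.

Let $Y_L$ and $Z_L$ be the ends of such chains from $C_L$ and $D_L$. Generically,
$$Y_L=\tilde L+e,\qquad Z_L=r\tilde L+d^\top\mathbf S_L+e^*,\qquad \tilde L=aL+b^\top\mathbf S_L,$$
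with $a,r\ne0$. Here $e$ and $e^*$ combine noises of descendants of $C_L$ and $D_L$, respectively.

*An instrument.* If $N$ is observed, put $W=N$. Otherwise one of the two paths from $N$ to $Y_N$ and $Z_N$ avoids $L$, and we let $W$ be its end. In both cases $W\notin\mathbf S_L$; in the second this follows from (ii).

Also, $W$ descends from neither $C_L$ nor $D_L$. For observed $N$ this is (C1). For latent $N$, the ancestors of $W$ lie on the chosen path, in $\mathrm{An}(N)$, or in $\mathrm{An}(\mathbf S_N)$. Each possibility is excluded for $C_L$, and likewise for $D_L$:

- It is not in $\mathrm{An}(N)$, by (C1).
- It is not later on the path, because its latent parent $L$ is off the path.
- It is not in $\mathrm{An}(\mathbf S_N)$, because that would give a simple trek from $N$ to $\mathbf S_N$ through $L$.

Consequently $Z_L-rY_L-d^\top\mathbf S_L$ is uncorrelated with $(W,\mathbf S_L)$. This is a linear system for $(r,d)$ with matrix $\mathrm{Cov}((W,\mathbf S_L),(Y_L,\mathbf S_L))$. The matrix is generically invertible, because $a\ne0$ and $\mathrm{Cov}((W,\mathbf S_L),(L,\mathbf S_L))=I$ at the test point of the path from $L$ through $N$ to $W$. Invertibility also forces $a\neq0$ under $\theta'$, so the same system holds there, and $r,d$ agree.

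*Covariances.* Put $Y_L^*=(Z_L-d^\top\mathbf S_L)/r=\tilde L+e^*/r$. Then:

- $\mathrm{Var}(\tilde L)=\mathrm{Cov}(Y_L,Y_L^*)$.
- For observed $X$, the covariance $\mathrm{Cov}(\tilde L,X)$ equals $\mathrm{Cov}(Y_L,X)$ if $X$ does not descend from $C_L$, and equals $\mathrm{Cov}(Y_L^*,X)$ otherwise.
- If $C_K$ follows $C_L$ in a topological order, then $\mathrm{Cov}(\tilde L,\tilde K)=\mathrm{Cov}(\tilde L,Y_K)$, which the previous item determines.

So the joint law of $\mathbf X$ and all the $\tilde L$ agrees. We may therefore realize both models on one probability space with these variables in common. After rescaling, each $L'-L$ is a linear combination of $\mathbf S_L$. By (C2) and Lemma 1, $L'=L$ for all $L$, and regression on parents gives equal parameters. ∎

## B Limitations

We do not prove the Claim as printed, since Propositions 1 and 2 refute it. Our conditions are sufficient but do not characterize identifiability. We do not classify the graphs that contain (P1) or (P2) and also fail the extra assumption of Theorem 2.
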